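\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Exact sampling limits of resilient distributed resource allocation under state-dependent false data injection attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed resource allocation with smooth, strongly convex costs is studied for scalar first-order agents that measure their decisions with period $h$ and hold their inputs between samples. The sum $\kappa_i$ of an agent's unknown nonlinear term and the false data on its actuator may depend on the agent's past motion. It is only required to satisfy $|\dot\kappa_i|\le L|\dot x_i|+\delta$, where $L$ is known and $\delta$ is not. We prove that the ultimate allocation error can be kept of order $\delta$, whatever the amplitude of $\kappa_i$, if and only if $Lh<\ln\frac{5+\sqrt{17}}{2}=1.517\ldots$. For linear algorithms of any order, the exact condition is $Lh<\ln4=1.386\ldots$. The two ranges are attained by a nonlinear and a linear extended state observer, so the nonlinear observer is strictly more capable than every linear design. Both algorithms are also robust to false data on sensors, and on broadcasts that the sender can hear. They converge to the exact optimum when $\delta$, the sensor attacks and the increments of the broadcast attacks tend to zero.
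\end{abstract}

\section{Introduction}
In economic dispatch and similar tasks, a network of agents must share a resource at the least total cost. Distributed algorithms for reliable networks are well understood \cite{Xiao,Yi}. Under false data injection (FDI) attacks, the usual guarantee is convergence to a neighborhood of the optimum \cite{Turan,Cai}.

Cai \textit{et al.} \cite{Cai} lump the unknown nonlinear term of each agent and the false data into an extended state, and cancel it with an extended state observer (ESO) \cite{Han,GuoZhao}. Their error bound is $O(1/w_0)$, where $w_0$ is the observer bandwidth. The appeal of this bound is that it involves the rate of the attack and not its amplitude. They obtain it for both linear and nonlinear ESOs, and prefer the latter on the evidence of simulations. The analysis assumes that the extended state has a bounded derivative along the closed-loop trajectory.

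Two questions remain. First, sampling limits the bandwidth, and a nonlinear term or a state-dependent attack changes faster when the agent moves faster. The agent's own corrections therefore renew the uncertainty that they are meant to remove. When can any algorithm break this cycle? Second, can a nonlinear ESO do something that no linear design can do, as Han's advocacy of nonlinear feedback \cite{Han} suggests?

The closest earlier work concerns the capability of feedback. Xie and Guo \cite{Xie} found the critical Lipschitz constant $3/2+\sqrt2$ for scalar discrete-time systems; see \cite{Liu} for a recent discrete-time threshold. For sampled control of $\dot x=g(x)+u$, with a fixed unknown $g$ of linear growth rate $L$, Xue and Guo \cite{Xue} proved stabilizability for $Lh<\ln4$ and impossibility for $Lh>7.53$. The latter number was lowered to about $4.76$ in \cite{Ren}. Stability of linear disturbance observers under fast sampling is analyzed in \cite{Park}. Lower bounds on sampled accuracy under disturbances of bounded rate are obtained from indistinguishable disturbances in \cite{Zapf}. For random multiplicative observation noise, Ding \textit{et al.} \cite{Ding} found the exact limit of linear control and showed that nonlinear control exceeds it, without determining the nonlinear limit.

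We answer both questions for scalar agents with periodic sampling and zero-order hold, when each extended state satisfies $|\dot\kappa_i|\le L|\dot x_i|+\delta$. Put
\begin{equation*}
T^*=\ln\frac{5+\sqrt{17}}{2}.
\end{equation*}
The contributions are the following.

1) If $Lh\ge T^*$, no algorithm is resilient. For any $\delta>0$ and any prescribed error, one bounded causal attack strategy on a single actuator produces that error against every algorithm. Against linear algorithms, this already happens for $Lh\ge\ln4$.

2) A distributed algorithm based on a linear ESO is resilient whenever $Lh<\ln4$.

3) A distributed algorithm based on a new nonlinear ESO is resilient whenever $Lh<T^*$. Its square-root correction makes the uncertain agent passive from commanded velocity to displacement. The only information it needs about the attacker is $L$.

The attacks in 1) have memory. Thus the limits are exact for the class above, and we do not determine the critical value of the memoryless problem in \cite{Xue,Ren}. The positive results do cover every fixed $L$-Lipschitz $g$, with no bound on $g(0)$.

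Section II states the problem, and Section III proves the impossibility results. Section IV gives the two algorithms. Section V works out an example, and Section VI concludes.

Notations: $\col(\cdot)$ stacks its arguments, $\|\cdot\|$ is the Euclidean norm, $[s]_+=\max\{s,0\}$, and $\mathbb E$ is expectation. In proofs, $C$ is a positive constant that may change between occurrences. It never depends on the attack or the initial state.

\section{Problem formulation}

\subsection{Resource Allocation Problem}
Agents $i\in\mathcal I=\{1,\ldots,N\}$, $N\ge2$, have decisions $x_i\in\mathbb R$, private costs $f_i$ and private resources $d_i$. With $X=\col(x_1,\ldots,x_N)$, they seek the solution $X^*$ of
\begin{equation}\label{op}
\min f(X)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i.
\end{equation}

\begin{assumption}\label{as1}
Each $f_i$ is $m$-strongly convex and has an $l$-Lipschitz derivative. The communication graph is undirected and connected.
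\end{assumption}

The graph has weights $a_{ij}$ and Laplacian $\mathcal L$, whose nonzero eigenvalues are $\sigma_2\le\cdots\le\sigma_N$.

\subsection{Agent's Dynamics and Attack Model}
Agent $i$ holds its input $u_{i,k}$ on $[kh,(k+1)h)$, so that
\begin{equation}\label{dyn}
\dot x_i=u_{i,k}+\kappa_i(t),\qquad\kappa_i=g_i(x_i)+u_i^a.
\end{equation}
Here $g_i$ is unknown and $u_i^a$ is the actuator attack. At time $kh$ the agent measures $y_{i,k}$ and broadcasts a number $\lambda_{i,k}$, which is received as $\lambda^c_{i,k}$:
\begin{equation}\label{meas}
y_{i,k}=x_i(kh)+x^a_{i,k},\qquad\lambda^c_{i,k}=\lambda_{i,k}+\lambda^a_{i,k}.
\end{equation}
As in \cite[eq.~(8)]{Cai}, the same value $\lambda^c_{i,k}$ is sensed by agent $i$ and by its neighbors.

\begin{assumption}\label{as2}
Each $\kappa_i$ is locally absolutely continuous, and
\begin{equation}\label{class}
|\dot\kappa_i(t)|\le L|\dot x_i(t)|+\delta(t)\quad\text{for almost all }t,
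\end{equation}
where $L>0$ is known and $\delta\ge0$ is unknown and locally bounded.
\end{assumption}

\begin{remark}
Condition \eqref{class} holds if $\kappa_i$ is an $L$-Lipschitz function of $x_i$ plus a signal of rate at most $\delta$. It also admits memory: the function may instead depend on the distance $\int_0^t|\dot x_i|$ traveled so far. The extended states of bounded rate in \cite{Cai} satisfy \eqref{class} for every $L>0$. No amplitude bound is imposed.
\end{remark}

\subsection{Resilient Algorithms}
An \emph{algorithm} is any measurable causal rule that produces the inputs and broadcasts from the data \eqref{meas}. It is \emph{linear} if, for fixed problem data and broadcast attacks, each $u_{i,k}$ is an affine function of the measurements $y_{j,n}$, $j\in\mathcal I$, $n\le k$. The coefficients may depend on $k$, and the memory is unlimited.

Let $\delta_k$ be the supremum of $\delta$ on $[kh,(k+1)h]$. With $\lambda^a_{i,-1}=0$, define
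\begin{equation*}
\eta_k=h^2\delta_k+\max_i|x^a_{i,k}|+\max_i|\lambda^a_{i,k}-\lambda^a_{i,k-1}|.
\end{equation*}

\begin{definition}
An algorithm is \emph{$L$-resilient} if there is a constant $C$ such that every closed-loop trajectory satisfying Assumption~\ref{as2} obeys
\begin{equation}\label{res}
\limsup_{t\to\infty}\|X(t)-X^*\|\le C\limsup_{k\to\infty}\eta_k,
\end{equation}
and $X(t)\to X^*$ exponentially whenever $\eta_k\to0$ exponentially.
\end{definition}

Such an algorithm removes the state-dependent part of $\kappa_i$ exactly, together with constant actuator and broadcast attacks of any size. The amplitude of $x^a$ must appear in $\eta_k$, because a constant sensor bias cannot be told from a shift of $x_i$.

\section{Limits of Resilience under FDI Attacks}
We first describe what one sample reveals, and then construct the attacks. The agent index is dropped when only one agent is involved.

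\subsection{One Sampling Period}
For $w>0$, replacing $(t,u,\kappa)$ by $(wt,u/w,\kappa/w)$ changes $(h,L,\delta)$ into $(wh,L/w,\delta/w^2)$. This preserves $Lh$ and $\eta_k$. We always choose the time unit so that $L\le1$, and put
\begin{equation}\label{const}
\begin{gathered}
E=e^h,\qquad c=\frac{E}{E-1},\qquad\rho=\frac{E(E-1)}{2(2E-1)},\\
\beta^*=E-1-\frac{4\rho^2}{E}.
\end{gathered}
\end{equation}
Note that $\rho<1$ if and only if $E^2-5E+2<0$, that is, $h<T^*$. Also $\rho=1$ at $h=T^*$.

A \emph{profile} is a function $\psi>0$ on $[0,h]$ such that $\psi(0)=1$ and $\ln\psi$ is $L$-Lipschitz. Let $\mathcal R_L$ be the set of pairs
\begin{equation*}
(\beta,\alpha)=\Big(\int_0^h\psi\,dt,\ \psi(h)\Big).
\end{equation*}
It is compact by the Arzel\`a--Ascoli theorem. Write $\kappa_k=\kappa(kh)$, $v_k=\kappa_k+u_k$ and $\Delta_k=y_{k+1}-y_k$.

\begin{lemma}\label{lem1}
Under Assumption~\ref{as2}, there are $(\beta_k,\alpha_k)\in\mathcal R_L$ such that
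\begin{equation}\label{samp}
\Delta_k=\beta_kv_k+\omega_{k1},\qquad\kappa_{k+1}+u_k=\alpha_kv_k+\omega_{k2},
\end{equation}
where $|\omega_{k1}|+|\omega_{k2}|\le C(\eta_k+\eta_{k+1})$.
\end{lemma}

Proof: The velocity $v(t)=\kappa(kh+t)+u_k$ satisfies $|\dot v|\le L|v|+\delta_k$ on $[0,h]$. Hence $|\dot v-a(t)v|\le\delta_k$ for a measurable $a$ with $|a|\le L$. Let $\psi(t)=\exp\int_0^ta$. Variation of constants gives
\begin{equation}\label{inter}
|v(t)-v_k\psi(t)|\le(e^t-1)\delta_k.
\end{equation}
Integrating and adding the sensor errors gives the first relation. Taking $t=h$ gives the second. $\hfill\blacksquare$

For $L=1$, two families of profiles are extremal. The \emph{tent} $\min\{e^t,q^2e^{-t}\}$, $1\le q\le E$, has
\begin{equation}\label{tent}
\beta=2q-1-q^2/E,\qquad\alpha=q^2/E.
\end{equation}
The \emph{valley} $\max\{e^{-t},q^2e^t\}$, $1/E\le q\le1$, has
\begin{equation}\label{valley}
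\beta=1-2q+q^2E,\qquad\alpha=q^2E.
\end{equation}
In each family, $\beta$ increases strictly with $q$ from $1/c$ to $E-1$.

\begin{lemma}\label{lem2}
Let $(\beta,\alpha)\in\mathcal R_1$. Then $1/c\le\beta\le E-1$, and the following hold.

1) The value $\alpha$ lies between the terminal values of the tent and the valley with integral $\beta$. It lies strictly between them if $(\beta,\alpha)\in\mathcal R_L$ with $L<1$.

2) With the constants \eqref{const},
\begin{equation}\label{ellipse}
0\le c\beta-\alpha\le2\rho\sqrt{2\beta/\beta^*-(\beta/\beta^*)^2},
\end{equation}
and the radicand is nonnegative. The tent with $q=E-2\rho$ has $\beta=\beta^*$ and $c\beta-\alpha=2\rho$.
\end{lemma}

Proof: Every profile with terminal value $\alpha$ satisfies
\begin{equation*}
\max\{e^{-t},\alpha e^{t-h}\}\le\psi(t)\le\min\{e^t,\alpha e^{h-t}\}.
\end{equation*}
The two bounds are the valley and the tent with terminal value $\alpha$. If $L<1$, then $\psi$ equals neither. Integration and the monotonicity of \eqref{tent}--\eqref{valley} give the range of $\beta$ and part 1). Integrating $\psi\ge\alpha e^{t-h}$ gives $\alpha\le c\beta$.

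By part 1), it suffices to prove the upper bound in \eqref{ellipse} for tents. Write $E-q=2\rho(1-\zeta)$. Since $2\rho<E-1<4\rho$, we have $|\zeta|\le1$, and $\zeta=0$ is allowed. Substitution in \eqref{tent} gives
\begin{equation*}
c\beta-\alpha=2\rho(1-\zeta^2),\qquad\beta-\beta^*=\frac{4\rho^2}{E}\zeta(2-\zeta).
\end{equation*}
From $4E(E-1)\le(2E-1)^2$ we get $4\rho^2/E\le(E-1)/4$, and so $4\rho^2/E\le\beta^*/3$. Hence $|\beta/\beta^*-1|\le|\zeta|$. Therefore
\begin{equation*}
1-\zeta^2\le\sqrt{1-\zeta^2}\le\sqrt{1-(\beta/\beta^*-1)^2},
\end{equation*}
which is \eqref{ellipse}. The last claim is the case $\zeta=0$. $\hfill\blacksquare$

\subsection{Limit for All Algorithms}
In the rest of this section, all $g_i$ vanish and only the actuator of agent 1 is attacked. An \emph{admissible attacker of rate $\delta$} is a randomized causal strategy that reads the held input of that agent and satisfies \eqref{class} with the constant $\delta$. In addition, it must keep $\kappa=u_1^a$ and $\dot\kappa$ below deterministic bounds. Its signals therefore also satisfy the boundedness assumption of \cite{Cai}.

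\begin{theorem}\label{th1}
Let $Lh\ge T^*$. For all $\delta,M>0$ there is an admissible attacker of rate $\delta$ such that, for every algorithm and every initial state,
\begin{equation}\label{fail}
\limsup_{t\to\infty}|x_1(t)-x_1^*|\ge M\quad\text{almost surely}.
\end{equation}
The algorithm may be centralized and randomized, and it may know $X^*$, $\delta$, $M$ and the attacker's strategy.
\end{theorem}

Proof: Decreasing $L$ only restricts the attacker. So we may take $L=1$ and $h=T^*$, which gives $\rho=1$.

\emph{Step 1: waveforms with equal integrals.} Let $\psi_-$ be the tent with integral $\beta^*$, and let $\psi_+(t)=\beta^*e^t/(E-1)$. By Lemma~\ref{lem2}, $\psi_+(h)-\psi_-(h)=2$. For $\theta\in[-1,1]$ put
\begin{equation*}
\psi_\theta=\tfrac{1+\theta}{2}\psi_++\tfrac{1-\theta}{2}\psi_-.
\end{equation*}
With $\bar\alpha=c\beta^*-1$, these functions satisfy
\begin{equation*}
\begin{gathered}
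|\dot\psi_\theta|\le\psi_\theta,\qquad0<\psi_\theta(0)\le1,\\
\int_0^h\psi_\theta\,dt=\beta^*,\qquad\psi_\theta(h)=\bar\alpha+\theta.
\end{gathered}
\end{equation*}
Let $\phi(t)=\varepsilon t(3t-2h)/h^2$. For a small enough $\varepsilon>0$,
\begin{equation}\label{phi}
\phi(0)=0,\quad\phi(h)=\varepsilon,\quad\int_0^h\phi\,dt=0,\quad|\phi|+|\dot\phi|\le\delta.
\end{equation}

\emph{Step 2: one burst.} Fix an integer $K\ge M/(\varepsilon h)$. A burst starts at a sampling instant with $\kappa=0$, which we relabel as time $0$. The attacker draws independent fair signs $s_0,\ldots,s_K$ and sets
\begin{equation*}
\bar\kappa_0=0,\qquad\bar\kappa_{k+1}=\bar\kappa_k+s_kk\varepsilon\bar\alpha.
\end{equation*}
It also sets $\theta_{K-1}=s_{K-1}s_K$ and, going backward,
\begin{equation*}
\theta_k=s_ks_{k+1}\psi_{\theta_{k+1}}(0)\in[-1,1].
\end{equation*}
In period $k<K$ it plans to inject
\begin{equation}\label{burst}
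\kappa(kh+t)=\bar\kappa_k+s_k\big(k\varepsilon\psi_{\theta_k}(t)+\theta_k\phi(t)\big).
\end{equation}
In period $K$ it plans the constant $\bar\kappa_K+s_KK\varepsilon$. The waveform \eqref{burst} ends at $\bar\kappa_{k+1}+s_k\theta_k(k+1)\varepsilon$, which is where the next one starts. So the planned signal is continuous.

At the start of period $k<K$, the attacker reads $u_k$ and tests whether
\begin{equation}\label{test}
s_k(\bar\kappa_k+u_k)\ge0.
\end{equation}
If so, it plays \eqref{burst}. Then $s_k\dot x\ge k\varepsilon\psi_{\theta_k}-|\phi|$, and
\begin{equation*}
|\dot\kappa|\le k\varepsilon\psi_{\theta_k}+|\dot\phi|\le|\dot x|+\delta.
\end{equation*}
The burst ends at the first failed test, or after period $K$. The attacker then returns $\kappa$ to zero at rate $\delta$, waits for the next full period to pass, and starts a new burst. Only finitely many waveforms occur, so the attacker is admissible.

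\emph{Step 3: probability of success.} Condition on the algorithm's random seed and on all earlier bursts. The displacement under \eqref{burst} is
\begin{equation*}
h(\bar\kappa_k+u_k)+s_kk\varepsilon\beta^*,
\end{equation*}
which does not involve $\theta_k$. By induction, as long as the burst lasts, $x(kh)$, $u_k$ and $\bar\kappa_k$ depend only on $s_0,\ldots,s_{k-1}$. Each test \eqref{test} is thus passed with conditional probability at least $1/2$.

If all tests are passed, the two values of $s_K$ lead to final positions at distance $2K\varepsilon h\ge2M$. At least one of them has error at least $M$. Every burst therefore produces such an error with conditional probability at least $2^{-K-1}$. The conditional Borel--Cantelli lemma gives \eqref{fail}. $\hfill\blacksquare$

\subsection{Limit for Linear Algorithms}
The next proof adapts the orthogonality argument of \cite[Theorem~3.2]{Ding} to a random choice between two profiles.

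\begin{theorem}\label{th2}
Let $Lh\ge\ln4$. For all $\delta,M>0$ there is an admissible attacker of rate $\delta$ such that \eqref{fail} holds for every linear algorithm and every initial state.
\end{theorem}

Proof: We may take $L=1$ and $E=4$. Choose $\phi$ as in \eqref{phi}. In period $k$ of a burst, the attacker draws a fair sign $s_k$ and a profile $\psi_k$, all draws being independent. With probability $2/5$ the profile is $e^t$, for which $(\beta_k,\alpha_k)=(3,4)$. Otherwise it is the tent with $q=2$, for which $(\beta_k,\alpha_k)=(2,1)$. Then $\pi_k=\alpha_k-\beta_k$ satisfies
\begin{equation}\label{orth}
\pi_k^2=1,\qquad\mathbb E[\pi_k\beta_k]=\tfrac25\cdot3-\tfrac35\cdot2=0.
\end{equation}
The attacker injects
\begin{equation*}
\kappa(kh+t)=\kappa_k+v_k(\psi_k(t)-1)+s_k\phi(t).
\end{equation*}
Thus $\dot x=v_k\psi_k+s_k\phi$, and \eqref{class} follows from \eqref{phi}. Moreover $\Delta_k=\beta_kv_k$ and
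\begin{equation}\label{vrec}
v_{k+1}=\pi_kv_k+s_k\varepsilon+(\Delta_k+u_{k+1}-u_k).
\end{equation}

First let the burst run without stopping, and condition on its past. Let $\mathcal H_k$ be the span of the random variables $1,\Delta_0,\ldots,\Delta_{k-1}$. The other agents are undisturbed integrators and the algorithm is linear, so $u_k\in\mathcal H_k$. Define $Z_0=0$ and $Z_{k+1}=\pi_kZ_k+s_k\varepsilon$. We claim that
\begin{equation*}
Z_k\perp\mathcal H_k,\qquad\mathbb E[Z_k^2]=\mathbb E[Z_kv_k]=k\varepsilon^2.
\end{equation*}
This is clear for $k=0$. If it holds for $k$, then for $Y\in\mathcal H_k$ independence gives
\begin{align*}
\mathbb E[Z_{k+1}Y]&=\mathbb E[\pi_k]\,\mathbb E[Z_kY]=0,\\
\mathbb E[Z_{k+1}\Delta_k]&=\mathbb E[\pi_k\beta_k]\,\mathbb E[Z_kv_k]=0.
\end{align*}
So $Z_{k+1}\perp\mathcal H_{k+1}$. The bracket in \eqref{vrec} belongs to $\mathcal H_{k+1}$. By \eqref{orth}, both expectations in the claim therefore increase by $\varepsilon^2$, which completes the induction.

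The Cauchy--Schwarz inequality now gives $\mathbb E[v_K^2]\ge K\varepsilon^2$. Fix $K$ with $\varepsilon h\sqrt K\ge2M$. Some sequence of $K$ draws has $h|v_K|\ge2M$, and every sequence has probability at least $5^{-K}$.

The actual burst stops at the first $k$ with $h|v_k|\ge2M$, or at $k=K$ at the latest. The attacker holds $\kappa$ constant for one period and then restarts as in Theorem~\ref{th1}. With conditional probability at least $5^{-K}$, the agent moves by at least $2M$ in the held period, so its error is at least $M$ at one end of it. A burst plays at most $K$ profiles, each with $|v_k|<2M/h$. Hence $\kappa$ and $\dot\kappa$ have deterministic bounds. The conditional Borel--Cantelli lemma again gives \eqref{fail}. $\hfill\blacksquare$

\begin{remark}
These theorems exclude more than the linear bound \eqref{res}. However small $\delta>0$ is, no finite ultimate bound holds for all bounded attacks of rate $\delta$.
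\end{remark}

\section{Resilient Distributed Resource Allocation Algorithms}
Both algorithms generate a reference $r_{i,k}$ by the weighted gradient method of \cite{Xiao}. Agent $i$ knows its previous broadcast error $\lambda^a_{i,k-1}=\lambda^c_{i,k-1}-\lambda_{i,k-1}$ and subtracts it in advance:
\begin{equation}\label{ref}
\begin{aligned}
\lambda_{i,k}&=f_i'(r_{i,k})-\lambda^a_{i,k-1},\\
r_{i,k+1}&=r_{i,k}-\tau\sum_{j=1}^Na_{ij}(\lambda^c_{i,k}-\lambda^c_{j,k}).
\end{aligned}
\end{equation}
Here $r_{i,0}=d_i$ and $0<\tau\le1/(l\sigma_N)$. No uncorrupted value of a neighbor is used.

Each agent tracks its reference with the input
\begin{equation}\label{input}
u_k=p_k-\hat\kappa_k,
\end{equation}
where $p_k$ is a commanded velocity and $\hat\kappa_k$ is the ESO estimate. Let $e_k=y_k-r_k$ and $z_k=\kappa_k-\hat\kappa_k$, so that $v_k=z_k+p_k$. Put $\omega_{k3}=r_{k+1}-r_k$ and $\omega_k=\col(\omega_{k1},\omega_{k2},\omega_{k3})$. Then
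\begin{equation}\label{erec}
e_{k+1}=e_k+\Delta_k-\omega_{k3}.
\end{equation}

\begin{lemma}\label{lem3}
Let Assumptions~\ref{as1}--\ref{as2} hold. Suppose that each agent has a vector $\xi_k$ with $|e_k|+|v_k|\le C\|\xi_k\|$ and
\begin{equation}\label{iss}
\|\xi_k\|\le C\vartheta^{k-j}\|\xi_j\|+C\max_{j\le n<k}\|\omega_n\|
\end{equation}
for all $k>j\ge0$ and a fixed $\vartheta\in(0,1)$. Then \eqref{ref}--\eqref{input} is $L$-resilient.
\end{lemma}

Proof: Let $R_k=\col(r_{1,k},\ldots,r_{N,k})$, $G=\nabla f(R_k)$ and $J_k=f(R_k)-f(X^*)$. Let $A_k$ be the vector of increments $\lambda^a_{i,k}-\lambda^a_{i,k-1}$. Then $R_{k+1}=R_k-\tau\mathcal L(G+A_k)$, so every $R_k$ is feasible for \eqref{op}. By smoothness and $l\tau\mathcal L^2\preceq\mathcal L$,
\begin{align*}
J_{k+1}-J_k&\le-\tau G^T\mathcal L(G+A_k)\\
&\quad+\tfrac\tau2(G+A_k)^T\mathcal L(G+A_k)\\
&=-\tfrac\tau2G^T\mathcal LG+\tfrac\tau2A_k^T\mathcal LA_k.
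\end{align*}
Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Strong convexity on the feasible hyperplane gives $\|\Pi G\|^2\ge2mJ_k$ and $J_k\ge\frac m2\|R_k-X^*\|^2$. As $G^T\mathcal LG\ge\sigma_2\|\Pi G\|^2$,
\begin{equation*}
J_{k+1}\le(1-\tau m\sigma_2)J_k+C\eta_k^2.
\end{equation*}

Call a sequence \emph{dominated} if its upper limit is at most $C\limsup\eta_k$ and it decays exponentially whenever $\eta_k$ does. We have shown that $\|R_k-X^*\|$ is dominated. By Lemma~\ref{lem1}, so is $\|\omega_k\|$. Iterating \eqref{iss} over blocks of a length $K$ with $C\vartheta^K\le1/2$ shows that $\|\xi_k\|$ is dominated. Finally, \eqref{inter} gives $|x(t)-r_k|\le C(|e_k|+|v_k|+\eta_k)$ throughout period $k$. $\hfill\blacksquare$

\subsection{Linear ESO Based Algorithm}
Suppose that $Lh<\ln4$. Choose the time unit so that $h=\ln4$ and $L<1$. For a gain $\gamma_0>0$, let
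\begin{equation}\label{leso}
p_k=-\gamma_0e_k,\qquad\hat\kappa_{k+1}=\hat\kappa_k+\Delta_k-\tfrac65p_k.
\end{equation}

\begin{theorem}\label{th3}
Let Assumption~\ref{as1} hold and $Lh<\ln4$. For all sufficiently small $\gamma_0>0$, depending only on $Lh$, the linear algorithm \eqref{ref}, \eqref{input}, \eqref{leso} is $L$-resilient.
\end{theorem}

Proof: We first show that
\begin{equation*}
F(\beta,\alpha):=(5+\alpha-3\beta)^2+24(\alpha-\beta)^2<24
\end{equation*}
on $\mathcal R_L$. On the tents \eqref{tent}, where $1\le q\le4$,
\begin{equation*}
24-F=(q-2)^2(4-q)(7q-4)\ge0.
\end{equation*}
On the valleys \eqref{valley}, where $1/4\le q\le1$,
\begin{equation*}
24-F=4(1-q)\big(24q-(1-q)(1+4q)^2\big)\ge0,
\end{equation*}
because $(1-q)(1+4q)^2\le64q^2(1-q)\le16q$. Since $F$ is strictly convex in $\alpha$, part 1) of Lemma~\ref{lem2} gives $F<24$ on $\mathcal R_L$.

Let $\omega_k=0$ and omit the index $k$. By \eqref{samp} and \eqref{leso}, $z_{k+1}=(\alpha-\beta)v+p/5$. Using $z=v-p$ and $\Delta=\beta v$, we obtain
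\begin{align*}
z_{k+1}^2-z^2-\tfrac45p\Delta&=-\big(1-(\alpha-\beta)^2\big)v^2\\
&\quad+\tfrac25(5+\alpha-3\beta)vp-\tfrac{24}{25}p^2.
\end{align*}
This form is negative definite exactly when $F<24$. By compactness of $\mathcal R_L$, it is at most $-a_0(z^2+p^2)$ for some $a_0>0$.

Let $W=z^2+2p^2/(5\gamma_0)$. Since $p_{k+1}=p-\gamma_0\Delta$ and $\Delta^2\le18(z^2+p^2)$, for $\gamma_0\le a_0/15$ we have
\begin{align*}
W_{k+1}-W_k&\le-a_0(z^2+p^2)+\tfrac25\gamma_0\Delta^2\\
&\le-\tfrac12a_0(z^2+p^2).
\end{align*}
Thus the unperturbed update of $\xi=\col(p,z)$ is a uniform contraction in the norm $\sqrt W$. The perturbation $\omega_k$ enters additively with constant coefficients. So \eqref{iss} holds and Lemma~\ref{lem3} applies. $\hfill\blacksquare$

\subsection{Nonlinear ESO Based Algorithm}
Suppose that $Lh<T^*$. Choose the time unit so that $L=1$; then $\rho<1$. Besides $\hat\kappa_k$, the observer keeps a radius $b_k\ge0$, which is meant to bound $|z_k|$.

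By Lemma~\ref{lem2}, such a radius can be shrunk by the factor $\rho$ in each period when $p_k=0$. This stops the agent but does not steer it. A command $p_k$ can sustain an uncertainty of order $|p_k|/(1-\rho)$, and near the limit the attacker then decides in which direction the agent moves. We resolve this by using the whole square root in \eqref{ellipse}, and not only its maximum. Define
\begin{equation*}
\gamma=\frac{1-\rho^2}{3},\quad\mu=\frac{\gamma^2}{150},\quad V(b,p)=\sqrt{\frac{b^2}{\rho^2}+\frac{p^2}{\gamma}},
\end{equation*}
and write $V_k=V(b_k,p_k)$ and $D_k=\Delta_k/\beta^*$. Starting from any $\hat\kappa_0$ and $b_0\ge0$, the agent computes
\begin{equation}\label{neso}
\begin{aligned}
p_k&=-\gamma e_k/\beta^*,\\
B_k&=\rho\sqrt{\big[2b_k|D_k|+2p_kD_k-D_k^2\big]_+},\\
\hat\kappa_{k+1}&=-u_k+c\Delta_k-B_k\sgn\Delta_k,\\
b_{k+1}&=B_k+\mu\rho V_k+\chi_kc|\Delta_k|.
\end{aligned}
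\end{equation}
Here $\chi_k=0$ if
\begin{equation}\label{alarm}
V(B_k+\mu\rho V_k,\,p_{k+1})\le(1-\mu)V_k.
\end{equation}
Otherwise $\chi_k=1$, and we say that an \emph{alarm} occurs. All quantities in these updates are available at time $(k+1)h$. By \eqref{samp},
\begin{equation}\label{zrec}
z_{k+1}=\alpha_kv_k-c\Delta_k+B_k\sgn\Delta_k+\omega_{k2}.
\end{equation}

\begin{remark}
Propagating an error radius is standard in set-membership estimation \cite{Schweppe}. Enlarging it after an alarm follows the zooming technique of quantized control \cite{Liberzon}. The term $B_k\sgn\Delta_k$ resembles the fractional-power corrections of \cite{Han}, but it is subtracted from the linear correction and its gain is set by $b_k$ and $p_k$.
\end{remark}

\begin{lemma}\label{lem4}
If $\omega_k=0$ and $|z_k|\le b_k$, then for every $(\beta_k,\alpha_k)\in\mathcal R_1$,
\begin{equation*}
|z_{k+1}|\le B_k,\qquad V(B_k,p_{k+1})\le(1-3\mu)V_k.
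\end{equation*}
\end{lemma}

Proof: Omit the index $k$, and let $s=\sgn v=\sgn\Delta$. We have $|v|=s(z+p)\le b+sp$ and $|D|=\beta|v|/\beta^*$. Hence
\begin{align*}
2b|D|+2pD-D^2&\ge2|v||D|-D^2\\
&=v^2\big(2\beta/\beta^*-(\beta/\beta^*)^2\big)\ge0.
\end{align*}
By \eqref{ellipse}, $0\le(c\beta-\alpha)|v|\le2B$. Equation \eqref{zrec} reads $z_{k+1}=s\big(B-(c\beta-\alpha)|v|\big)$, so $|z_{k+1}|\le B$.

Since the bracket in \eqref{neso} is nonnegative, we have the passivity identity
\begin{equation}\label{passive}
B^2/\rho^2-b^2=2pD-(b-|D|)^2.
\end{equation}
By \eqref{erec}, $p_{k+1}=p-\gamma D$, and so $(p_{k+1}^2-p^2)/\gamma=-2pD+\gamma D^2$. Adding this to \eqref{passive} cancels the term $pD$:
\begin{equation*}
V(B,p_{k+1})^2-V_k^2=-Q+\gamma D^2,
\end{equation*}
where
\begin{align*}
Q&=3\gamma b^2/\rho^2+(b-|D|)^2\\
&=3\gamma D^2+(b/\rho-\rho|D|)^2.
\end{align*}
Weighting these two expressions by $1/3$ and $2/3$ gives $Q\ge\gamma b^2/\rho^2+2\gamma D^2$. With $S=b^2/\rho^2+D^2$, it follows that
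\begin{equation*}
V(B,p_{k+1})^2\le V_k^2-\gamma S.
\end{equation*}
Next, $\beta\ge1/c$ and $c\beta^*\le E$ give $|p|\le b+|v|\le b+E|D|$. As $E^2<21$, we get $p^2\le22S$ and $V_k^2\le23S/\gamma$. Therefore $V(B,p_{k+1})\le(1-\gamma^2/46)V_k\le(1-3\mu)V_k$. $\hfill\blacksquare$

The next lemma removes both hypotheses of Lemma~\ref{lem4}. This is why no bound on $\delta$ or on the initial error has to be known.

\begin{lemma}\label{lem5}
Under Assumption~\ref{as2}, the vector $\xi_k=\col(b_k,p_k,z_k)$ satisfies \eqref{iss} with $\vartheta=1-\mu$.
\end{lemma}

Proof: \emph{Step 1: bounds that always hold.} From \eqref{samp}, \eqref{zrec} and $0<\alpha_n\le c\beta_n$,
\begin{equation}\label{zbound}
|z_{n+1}|\le c|\Delta_n|+B_n+(2c+1)\|\omega_n\|.
\end{equation}
Every term of \eqref{neso} that enters $\xi_{n+1}$ grows at most linearly in $(\xi_n,\omega_n)$. Thus
\begin{equation}\label{crude1}
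\|\xi_{n+1}\|\le C(\|\xi_n\|+\|\omega_n\|).
\end{equation}
The update of the radius gives $B_n\le b_{n+1}$ and $V_n\le V_{n+1}/\mu$. By \eqref{erec}, $|\Delta_n|\le C(|p_n|+|p_{n+1}|+\|\omega_n\|)$. Inserting these in \eqref{zbound} yields
\begin{equation}\label{crude2}
\|\xi_{n+1}\|\le C(V_{n+1}+\|\omega_n\|).
\end{equation}

\emph{Step 2: relatively small perturbations.} There is $\nu>0$ such that the following hold whenever $\|\omega_n\|\le\nu V_n$.

(a) If $|z_n|\le b_n$, then $\chi_n=0$ and $|z_{n+1}|\le b_{n+1}$.

(b) If $\chi_n=1$, then $|z_{n+1}|\le b_{n+1}$.

Property (b) follows from \eqref{zbound} once $(2c+1)\nu\le\mu\rho$.

For (a), note that $B_n$, $p_{n+1}$ and $z_{n+1}$ are continuous functions of $(\xi_n,\omega_n,\beta_n,\alpha_n)$. The sign in \eqref{zrec} causes no jump, because $B_n=0$ when $\Delta_n=0$. These functions are positively homogeneous of degree one in $(\xi_n,\omega_n)$. If $V_n=0$, then $\xi_n$ and $\omega_n$ vanish and (a) is trivial. So we may assume $V_n=1$.

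The set where $V_n=1$, $|z_n|\le b_n$, $\|\omega_n\|\le1$ and $(\beta_n,\alpha_n)\in\mathcal R_1$ is compact. Lemma~\ref{lem4} and uniform continuity give $\nu>0$ such that $\|\omega_n\|\le\nu$ implies
\begin{equation*}
|z_{n+1}|\le B_n+\mu\rho,\qquad V(B_n,p_{n+1})\le1-2\mu.
\end{equation*}
The first inequality gives $|z_{n+1}|\le b_{n+1}$. Since $V$ is a norm and $V(\mu\rho,0)=\mu$, the second gives \eqref{alarm}.

\emph{Step 3: at most one alarm.} Fix $j<k$ and let $\bar\omega=\max_{j\le n<k}\|\omega_n\|$. For $j<n<k$, \eqref{crude1} and \eqref{crude2} give
\begin{equation}\label{jump}
V_{n+1}\le C(V_n+\bar\omega).
\end{equation}
Call $n$ \emph{large} if $\nu V_n\ge\bar\omega$. Let $n_0$ be the least index in $\{j+1,\ldots,k\}$ such that all $n$ with $n_0\le n<k$ are large.

By (b) and then (a), at most one alarm occurs among these indices. At that index, \eqref{jump} gives $V_{n+1}\le CV_n$. At all the others, \eqref{alarm} gives $V_{n+1}\le(1-\mu)V_n$. Hence
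\begin{equation*}
V_k\le C(1-\mu)^{k-n_0}V_{n_0}.
\end{equation*}
If $n_0=j+1$, then $V_{n_0}\le C(\|\xi_j\|+\bar\omega)$ by \eqref{crude1}. Otherwise $n_0-1$ is not large, and $V_{n_0}\le C\bar\omega$ by \eqref{jump}. In both cases, \eqref{crude2} gives \eqref{iss}. $\hfill\blacksquare$

\begin{theorem}\label{th4}
Let Assumption~\ref{as1} hold and $Lh<T^*$. The distributed algorithm \eqref{ref}, \eqref{input}, \eqref{neso}, \eqref{alarm} is $L$-resilient. The constant in \eqref{res} depends only on $Lh$, $m$, $l$, $\tau$ and the graph.
\end{theorem}

Proof: We have $e_k=-\beta^*p_k/\gamma$ and $v_k=z_k+p_k$. So Lemma~\ref{lem5} verifies the hypotheses of Lemma~\ref{lem3}. In the chosen time unit, the constants of Lemmas~\ref{lem1}, \ref{lem4} and \ref{lem5} depend only on the period, which equals $Lh$. $\hfill\blacksquare$

Theorems~\ref{th1}--\ref{th4} together give the main result.

\begin{corollary}
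For the agents \eqref{dyn}--\eqref{meas} under Assumption~\ref{as1}, an $L$-resilient algorithm exists if and only if
\begin{equation*}
Lh<\ln\frac{5+\sqrt{17}}{2}.
\end{equation*}
A linear $L$-resilient algorithm exists if and only if $Lh<\ln4$. In both cases the algorithm can be taken to be distributed.
\end{corollary}

\begin{remark}
In the setting of \cite{Cai}, $x^a=0$, and $\kappa_i$ and the broadcast attacks have bounded rates, say $\delta$ and $\delta_c$. One may then take $L=1/h$ for any $h$. The ultimate error is $O(\delta h^2+\delta_ch)$, uniformly in $h$. Hence the restriction on the sampling period is caused entirely by the state dependence in \eqref{class}.
\end{remark}

\section{An example}
Consider the four generators of \cite{Cai}. Their marginal costs are $3+4x_1$, $4+2x_2$, $5+x_3$ and $2+3x_4$, and the demand is $145$. The optimal marginal cost is $73.64$, and $X^*=\col(17.66,34.82,68.64,23.88)$. Take $L=10$. This covers $g_i=\sin x_i$ together with any actuator attack that is a $9$-Lipschitz function of $x_i$ plus a signal of bounded rate. The following values come from the formulas above, not from simulation.

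For $h<0.1386\ldots$, the linear ESO is $L$-resilient. At $h=0.14$, no linear algorithm is. Since the costs are quadratic, this includes every linear sampled implementation of the linear ESO algorithm of \cite{Cai}, at every bandwidth.

The nonlinear ESO remains $L$-resilient at $h=0.14$. Its constants are $c\approx1.327$, $\rho\approx0.871$, $\beta^*\approx2.307$ and $\gamma\approx0.080$. In the original time unit, the applied input is $10(p_k-\hat\kappa_k)$.

At $h=0.1517\ldots$ every algorithm fails, and the two waveforms of Theorem~\ref{th1} show why. They start at $1$ and $0.754$, both in $[-1,1]$, and have the same integral $2.685$. They end at $1.438$ and $3.438$. After the sample, the uncertainty interval still has length $2$.

\section{Conclusions}
We have determined the largest sampling period at which scalar first-order agents with held inputs can allocate a resource resiliently, when their extended states satisfy \eqref{class}. The critical value of $Lh$ is $\ln\frac{5+\sqrt{17}}{2}$ for general algorithms and $\ln4$ for linear ones. Neither value depends on the costs or the graph. Below each limit an ESO suffices, and between the two limits nonlinearity is necessary. The gains used here are conservative, and the best convergence rate is not known. The exact limits also remain open for vector decisions, for attacks that react to other agents' motion, and for inputs that vary between samples.

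\begin{thebibliography}{99}
\bibitem{Xiao} L. Xiao and S. Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, vol. 129, pp. 469--488, 2006.
\bibitem{Yi} P. Yi, Y. Hong, and F. Liu, ``Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems,'' \emph{Automatica}, vol. 74, pp. 259--269, 2016.
\bibitem{Turan} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Resilient primal--dual optimization algorithms for distributed resource allocation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 8, no. 1, 2021.
\bibitem{Cai} X. Cai, X. Nan, and B. Gao, ``Resilient distributed resource allocation algorithm under false data injection attacks,'' arXiv:2212.02825, 2022.
\bibitem{Han} J. Han, ``From PID to active disturbance rejection control,'' \emph{IEEE Trans. Ind. Electron.}, vol. 56, pp. 900--906, 2009.
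\bibitem{GuoZhao} B.-Z. Guo and Z.-L. Zhao, ``On the convergence of an extended state observer for nonlinear systems with uncertainty,'' \emph{Syst. Control Lett.}, vol. 60, pp. 420--430, 2011.
\bibitem{Xie} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol. 45, pp. 2203--2217, 2000.
\bibitem{Liu} Z. Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.
\bibitem{Xue} F. Xue and L. Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Syst. Sci. Complex.}, vol. 15, 2002.
\bibitem{Ren} J. Ren, Z. Cheng, and L. Guo, ``Further results on limitations of sampled-data feedback,'' \emph{J. Syst. Sci. Complex.}, vol. 27, 2014.
\bibitem{Park} G. Park \emph{et al.}, ``Robust stability of discrete-time disturbance observers: Understanding interplay of sampling, model uncertainty and discrete-time designs,'' arXiv:1901.08722, 2019.
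\bibitem{Zapf} M. Zapf, B. Andritsch, L. Fridman, and M. Horn, ``Implicit discretization of PID-like sliding-mode control with third-order output accuracy,'' arXiv:2611.17863, 2026.
\bibitem{Ding} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' arXiv:1612.03239, 2016.
\bibitem{Schweppe} F. C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Autom. Control}, vol. 13, pp. 22--28, 1968.
\bibitem{Liberzon} D. Liberzon and D. Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 52, pp. 767--781, 2007.
\end{thebibliography}

\end{document}
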